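# Sharp Tail Conditions for Delocalized Small Spikes in a High-Dimensional Spiked Model, with Applications

Claude

*Autonomous unpublished manuscript*

*Abstract:* Central limit theorems for sample spiked eigenvalues assume a fourth moment, or at least $\tau^4P(|x|>\tau)\to0$. We ask how much of this is needed for spikes below the bulk. We consider real i.i.d. entries, $p/n\to c\in(0,1)$, equal non-spiked eigenvalues $\sigma^2$, and finitely many spikes with delocalized directions. For spikes below $(1-\sqrt c)\sigma^2$, we expand the sample eigenvalues assuming only a finite variance. The classical limit law holds if and only if $\tau^3P(|x|>\tau)\to0$. A scale-free estimator of the spikes keeps its Gaussian-data limit under finite variance alone, provided the entries are symmetric or the directions are nearly orthogonal to the constant vector. Without this proviso, $\tau^{5/2}P(|x|>\tau)\to0$ suffices and cannot be weakened in general. A chi-squared test for the multiplicity of the smallest root follows under the same conditions.

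*Key words and phrases:* Central limit theorem; Heavy tails; Small spikes; Spiked covariance matrix.

## 1. Introduction

Let $X$ be a $p\times n$ matrix of independent copies of a standardized variable $x$, and let $T_p$ be deterministic. The columns of $T_pX$ have covariance $\Sigma=T_pT_p^\top$. In a spiked model, a few eigenvalues of $\Sigma$ lie apart from the rest. Large spikes represent factors, while small spikes represent approximate linear relations among the variables.

Following Johnstone (2001), the limits of sample spiked eigenvalues were found by Baik and Silverstein (2006). Their fluctuations were obtained by Paul (2007), Bai and Yao (2008) and Zhang et al. (2022), all with at least four moments. Jiang and Bai (2021) reduced the requirement, for delocalized spike directions, to
$$\tau^4P(|x|>\tau)\to0 .\tag{1.1}$$
Jiang (2022) imposes (1.1) when testing large and small spikes together. However, this condition originates at the upper edge of the spectrum, where it is necessary for the largest eigenvalue to converge (Silverstein, 1989). What do the small spikes themselves require?

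The lower edge is known to be more stable. Without spikes, the smallest eigenvalue converges under two moments (Tikhomirov, 2015). For power tails of index $\nu\in(2,4)$, Bao, Lee and Xu (2023) found its fluctuations and a deterministic shift of order $n^{1-\nu/2}$. Diaconu (2022) studied the largest eigenvalue of perturbed heavy-tailed Wigner matrices. Li et al. (2026) studied outliers that heavy tails create in sample correlation matrices. To our knowledge, the fluctuations of small spikes have not been determined when (1.1) fails.

We determine them when the non-spiked eigenvalues are equal, $c<1$, and the spike directions are delocalized. First, for every law with finite variance, heavy tails shift the small sample spikes downward by an explicit amount. The shift is negligible exactly when (1.1) holds with exponent $3$. This weak third moment condition also governs linear statistics of sample correlation matrices (Li et al., 2024). Second, a scale-free estimator cancels the shift. Finally, skewness produces a smaller bias along the constant vector, whose critical exponent is $5/2$.

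Section 2 gives the model and the limit theorems. Sections 3 and 4 apply them to estimation and testing, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Limit law of small spikes in a high-dimensional spiked model

Let $S=n^{-1}T_pXX^\top T_p^\top$, where
$$T_p^\top T_p=\sigma^2\{I+U(D-I)U^\top\},\qquad D=\operatorname{diag}(\alpha_1I_{m_1},\dots,\alpha_KI_{m_K},D_0).\tag{2.1}$$
Here $U=(u_{ti})=(U_1,\dots,U_K,U_0)$ is a deterministic $p\times M$ matrix with orthonormal columns, and $M$ is fixed. The small spikes
$$0<\alpha_1<\dots<\alpha_K<1-\sqrt c$$
and their multiplicities $m_k$ are fixed. The entries of the diagonal matrix $D_0$ are arbitrary in $[1-\sqrt c,\infty)$ and may diverge with $n$.

**Assumption (a):** The law of $x$ is real and does not depend on $n$, with $Ex=0$ and $Ex^2=1$. Also $c_n=p/n\to c\in(0,1)$.

**Assumption (b):** $\max_{i\le M}\sum_{t=1}^pu_{ti}^4\cdot E(x^4\wedge n^2)\to0$.

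Assumption (b) is a variant of the delocalization conditions of Jiang and Bai (2021). Finite variance gives $E(x^4\wedge n^2)=o(n)$. Hence (b) places no further restriction on $x$ when $\sum_tu_{ti}^4=O(1/p)$, as for a typical Haar-distributed frame.

Order the eigenvalues of $S$ increasingly, $l_1\le\dots\le l_p$, and put $l_{k,i}=l_{m_1+\dots+m_{k-1}+i}$. Likewise, $\lambda_i(\cdot)$ denotes the $i$th smallest eigenvalue. Let
$$\phi(\alpha)=\alpha\Big(1-\frac c{1-\alpha}\Big),$$
and let $\phi_n$ be the same function with $c_n$ in place of $c$. With $x'$ an independent copy of $x$, define
$$\Delta_n(\alpha)=E\frac{x^4}{(1-\alpha)n+x^2},\qquad \Gamma_n(\alpha)=n^2E\frac{xx'}{(1-\alpha)n+x^2+x'^2},$$
$$\gamma_n=E\big(n^{-1/2}|x|^3\wedge n^{1/2}|x|\big).$$
Dominated convergence gives $\Delta_n\to0$ and $\gamma_n\to0$. We show in (A.10) that $0\le\Gamma_n\le C\gamma_n^2$.

Put $e=p^{-1/2}(1,\dots,1)^\top$ and $a_k=U_k^\top e$. Set $\varepsilon_n=n^{-1/2}$ if $x$ is symmetric, and $\varepsilon_n=n^{-1/2}+\gamma_n^2\|U^\top e\|^2$ otherwise. Finally, let $W_1,\dots,W_K$ be independent GOE matrices of orders $m_1,\dots,m_K$, with diagonal variance $2$ and off-diagonal variance $1$.

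**Theorem 1.** *In model (2.1), suppose that (a) and (b) hold. There are random symmetric matrices $(W_{n,k})_{k\le K}\Rightarrow(W_k)_{k\le K}$ and deterministic numbers*
$$z_{n,k}=\phi_n(\alpha_k)\big[1-\Delta_n(\alpha_k)\{1+o(1)\}\big]+o(n^{-1/2})\tag{2.2}$$
*such that, for $k\le K$ and $i\le m_k$,*
$$l_{k,i}/\sigma^2=z_{n,k}+\phi'(\alpha_k)\lambda_i(R_{n,k})+o_P(\varepsilon_n),\tag{2.3}$$
*where*
$$R_{n,k}=\frac{\alpha_k}{\sqrt{n\phi'(\alpha_k)}}W_{n,k}+c\,\alpha_k(1-\alpha_k)\Gamma_n(\alpha_k)\,a_ka_k^\top .$$

This expansion gives the exact range of the classical theorem.

**Theorem 2.** *Under the assumptions of Theorem 1, for any $k\le K$, the convergence*
$$\sqrt n\,\big(l_{k,i}/\sigma^2-\phi_n(\alpha_k)\big)_{i\le m_k}\Rightarrow\alpha_k\sqrt{\phi'(\alpha_k)}\,\big(\lambda_i(W_k)\big)_{i\le m_k}\tag{2.4}$$
*holds if and only if $\tau^3P(|x|>\tau)\to0$. It is then joint in $k$. The left side is tight if and only if $\tau^3P(|x|>\tau)$ is bounded.*

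**Example 1.** The law $2^{-1/2}t(4)$, considered by Jiang (2022), has $\tau^4P(|x|>\tau)\to3/2$. It violates (1.1), but (2.4) holds.

**Example 2.** The law $3^{-1/2}t(3)$ has density $2/\{\pi(1+x^2)^2\}$, so $\Delta_n(\alpha)\sim2/\sqrt{(1-\alpha)n}$. For a simple small spike, Theorem 1 gives
$$\sqrt n\,\{l_{k,1}/\sigma^2-\phi_n(\alpha_k)\}\Rightarrow N\Big(-\frac{2\phi(\alpha_k)}{\sqrt{1-\alpha_k}},\ 2\alpha_k^2\phi'(\alpha_k)\Big).$$

Some delocalization is indispensable, because the diagonal model needs a full fourth moment.

**Proposition 1.** *Suppose that (a) holds, $M=K=1$, and $U$ is the first coordinate vector. If $\sqrt n(l_1/\sigma^2-z_n)$ is tight for some deterministic $z_n$, then $Ex^4<\infty$.*

## 3. Application to estimation of small spikes

The shift in (2.2) is shared by the bulk, so the bulk can be used to remove it. Choose an integer $M_0$ with $M\le M_0=o(\sqrt n)$. For example, $M_0=\lceil\log n\rceil$ works for large $n$ without knowledge of $M$. Define
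$$\hat\alpha(l)=\frac{\sum_{j>M_0}l/(l_j-l)}{\sum_{j>M_0}l_j/(l_j-l)},\qquad\hat\alpha_{k,i}=\hat\alpha(l_{k,i}).$$
This is an empirical form of the $T$-transform equation of Benaych-Georges and Nadakuditi (2011). Nadakuditi (2014) uses the same plug-in idea for additive models. The estimator involves neither $\sigma^2$ nor the law of $x$.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\hat\alpha_{k,i}=\alpha_k+\lambda_i(R_{n,k})+o_P(\varepsilon_n).$$

The remaining bias is negligible under the following condition.

**Assumption (c):** At least one of the following holds:

1. $x$ is symmetric;
2. $\|U^\top e\|^2=O(n^{-1/2})$;
3. $\tau^{5/2}P(|x|>\tau)\to0$.

**Theorem 4.** *In model (2.1), suppose that (a) and (b) hold.*

*(i) Under (c), jointly in $k\le K$,*
$$\sqrt n\,(\hat\alpha_{k,i}-\alpha_k)_{i\le m_k}\Rightarrow\frac{\alpha_k}{\sqrt{\phi'(\alpha_k)}}\big(\lambda_i(W_k)\big)_{i\le m_k}.\tag{3.1}$$

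*(ii) If $x$ is bounded below and $\liminf\|a_k\|>0$, then (3.1) holds for this $k$ if and only if $\tau^{5/2}P(|x|>\tau)\to0$.*

**Remark 1.** A Haar frame independent of $X$ has $\sum_tu_{ti}^4=O_P(1/p)$ and $\|U^\top e\|^2=O_P(1/p)$. By conditioning on it, (3.1) holds for every standardized law of $x$.

## 4. Application to testing equality of smallest roots

Fix $r\ge2$, and consider $\mathcal H_0:m_1=r$ against $m_1<r$. The classical criterion is
$$-2\log L=nr\log\frac{r^{-1}\sum_{j\le r}l_j}{(\prod_{j\le r}l_j)^{1/r}}.$$
With $\hat\alpha=\hat\alpha(l_1)$, we rescale it to
$$T_L=\frac{(1-\hat\alpha-c_n)^2}{(1-\hat\alpha)^2-c_n}\,(-2\log L).$$

**Theorem 5.** *In model (2.1) with $K\ge1$, suppose that (a), (b) and (c) hold. If $m_1=r$, then $T_L\Rightarrow\chi^2_{(r-1)(r+2)/2}$. If $m_1<r$, then $T_L\to\infty$ in probability.*

*Proof.* Under (c), both $\Gamma_n\|a_1\|^2$ and $\varepsilon_n-n^{-1/2}$ are $o(n^{-1/2})$; see Section A.6. If $m_1=r$, the $r$ roots in (2.3) share the center $z_{n,1}\to\phi(\alpha_1)$. A Taylor expansion gives
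$$-2\log L=\frac{\alpha_1^2\phi'(\alpha_1)}{\phi(\alpha_1)^2}\cdot\frac12\operatorname{tr}\Big(W_{n,1}-\frac{\operatorname{tr}W_{n,1}}rI\Big)^2+o_P(1).$$
The half trace has the stated chi-squared limit. By Theorem 3, the multiplier in $T_L$ converges to the reciprocal of the leading constant.

If $m_1<r$, the eigenvalue count in Section A.5 shows that $l_r/l_1$ stays bounded away from $1$ with probability tending to one. Hence $-2\log L$ grows at least linearly in $n$. ∎

## 5. Conclusion

For delocalized small spikes under a constant bulk, the sharp tail exponent in the classical limit theorem is $3$. The scale-free estimator lowers it to $5/2$. For symmetric entries or generic directions, finite variance suffices. The proofs use exchangeability of the rows and positivity of the resolvent below the spectrum. They do not cover a general bulk, spikes between bulks, or a growing number of spikes.

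## Appendix

Take $\sigma=1$. Write $Y=X/\sqrt n=(y_{ij})$, with columns $\mathbf y_j=\mathbf x_j/\sqrt n$, and put $y=x/\sqrt n$. Then
$$\kappa_n:=nE(y^4\wedge1)\le\gamma_n=nE\{|y|(y^2\wedge1)\}\to0 .$$
Assumption (b) says that $n\kappa_n\|u\|_4^4\to0$ for each column $u$ of $U$.

### A.1. The lower edge and first-order limits

We use two facts about a vector $\mathbf x$ of independent copies of $x$.

**(F1)** The variables $(v^\top\mathbf x)^2$, $\|v\|\le1$, are uniformly integrable, uniformly in the dimension.

**(F2)** The off-diagonal part of $\mathbf x^\top B\mathbf x$ has mean zero and variance at most $2\|B\|_F^2$. For every $L>0$,
$$E|\mathbf x^\top B\mathbf x-\operatorname{tr}B|\le(L+2)\|B\|_F+2E(x^2;|x|>L)\sum_i|B_{ii}|.$$

Both follow by splitting the coordinates at level $L$ and centering. In (F1), the bounded part has a bounded fourth moment and the remainder has small variance. Both facts apply conditionally when $v$ or $B$ is independent of $\mathbf x$.

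Fix $z_*$ and $\delta>0$ with $\phi(\alpha_K)<z_*<z_*+\delta<(1-\sqrt c)^2$. Let $Y^{I,J}$ be $Y$ with rows $I$ and columns $J$ deleted. Call this minor *good* if $Y^{I,J}(Y^{I,J})^\top\succeq z_*+\delta$. For $0<z\le z_*$, define
$$G^{I,J}(z)=\{Y^{I,J}(Y^{I,J})^\top-z\}^{-1}$$
if the minor is good, and $G^{I,J}=0$ otherwise. Always $G^{I,J}\succeq0$, $\|G^{I,J}\|\le1/\delta$ and $\|G^{I,J}Y^{I,J}\|\le C$. We pad deleted rows with zeros when needed. Write $G=G^{\emptyset,\emptyset}$ and $G_j=G^{\emptyset,\{j\}}$.

The next lemma is a quantitative form of Tikhomirov's (2015) lower bound. For completeness we prove it by the barrier method of Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018).

**Lemma 1.** *Let $\mathcal G$ be the event that all minors with $|J|\le\sqrt n$ are good. Then $P(\mathcal G^c)\le e^{-\eta n}$ for some $\eta>0$ and all large $n$.*

*Proof.* Put $g=\sqrt c/(1-\sqrt c)$ and fix a small $\epsilon>0$. Starting from $A=0$ and $t=-c_n/g$, add the matrices $\mathbf y_j\mathbf y_j^\top$ to $A$ one at a time. We move $t$ so that $R=(A-t)^{-1}$ stays positive definite and $\operatorname{tr}R$, initially $gn$, never increases.

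Before each addition, lower $t$ by $1/(\epsilon n)$ if $\|R\|>\epsilon n$. This restores $\|R\|\le\epsilon n$ and reduces $\operatorname{tr}R$ by at least $\epsilon n/2$. The total of these downward moves is therefore at most $2g/(\epsilon^2n)$.

On adding $\mathbf y\mathbf y^\top$, raise $t$ by $h/n$, where
$$h=\min\Big\{\epsilon^{-1/2},\frac{(1-\sqrt\epsilon)^2q}{1+Q}\Big\},\qquad q=\frac{\mathbf x^\top R^2\mathbf x}{\operatorname{tr}R^2},\qquad Q=\mathbf y^\top R\mathbf y.$$
The matrix $R_h=(A-t-h/n)^{-1}$ commutes with $R$, and $R\preceq R_h\preceq R/(1-\sqrt\epsilon)$. The new trace is
$$\operatorname{tr}R_h-\frac{\mathbf y^\top R_h^2\mathbf y}{1+\mathbf y^\top R_h\mathbf y}\le\operatorname{tr}R+\frac{\operatorname{tr}R^2}n\Big\{\frac h{1-\sqrt\epsilon}-\frac{(1-\sqrt\epsilon)q}{1+Q}\Big\}\le\operatorname{tr}R.$$

Given the past, $q$ has mean one and is uniformly integrable by (F1). Since $\|R/n\|_F^2\le\epsilon g$, (F2) gives $E(Q-g)_+\to0$ uniformly as $\epsilon\to0$. Thus the conditional mean of $h$ is at least $(1+g)^{-1}-o_\epsilon(1)$.

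Now $(1+g)^{-1}-c/g=(1-\sqrt c)^2$. For small $\epsilon$, Azuma's inequality shows that $t>z_*+\delta$ after $n-\lfloor\sqrt n\rfloor$ additions, except with exponentially small probability. Take a union bound over the $e^{o(n)}$ choices of $J$. Deleting rows cannot decrease the smallest eigenvalue. ∎

Resolvent identities below are used on $\mathcal G$. Its complement contributes negligibly: the variables involved are polynomially bounded in $L^2$, or are uniformly integrable where only an $o(1)$ error is claimed. With $b_j=(1+\mathbf y_j^\top G_j\mathbf y_j)^{-1}\in(0,1]$,
$$G_j-G=b_jG_j\mathbf y_j\mathbf y_j^\top G_j,\qquad G\mathbf y_j=b_jG_j\mathbf y_j.\tag{A.1}$$

Resolvents are evaluated at deterministic points $z_n\to z=\phi(\alpha)\in(0,z_*)$, where $0<\alpha<1-\sqrt c$. Under finite variance, the spectral distribution of $YY^\top$ converges to the Marchenko–Pastur law (Bai and Silverstein, 2010, Chapter 3). Let $s=s(z)$ be its Stieltjes transform, and put $\theta=1/(1-\alpha)$ and $b=1-c\theta$. The Marchenko–Pastur equation gives
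$$s=\frac\theta b=\frac1{b-z},\qquad b=\frac1{1+cs},\qquad zs=\frac\alpha{1-\alpha}.\tag{A.2}$$
Also $\phi'(\alpha)=1-c\theta^2>0$. In probability, $p^{-1}\operatorname{tr}G\to s$ and $p^{-1}\operatorname{tr}G^2\to s'$. By (F2), $b_j\to b$.

**Lemma 2.** *Let $\tilde Y$ share $tn$ columns with $Y$, the others being independent copies. Let $\tilde G$ be its resolvent at $\tilde z_n\to\tilde z\in(0,z_*)$. Uniformly in $t$ and in deterministic unit vectors $u,v$,*
$$u^\top Gv-s\,u^\top v\to0,\qquad u^\top G\tilde Gv-\frac{s\tilde s\,u^\top v}{1-tc\theta\tilde\theta}\to0\quad\text{in }L^2.$$
*Moreover, $\operatorname{Var}(\operatorname{tr}G)=o(n)$. The same holds after deleting boundedly many rows and columns.*

*Proof.* By (A.1), deleting a column $\mathbf x/\sqrt n$ wherever it occurs changes either bilinear form by at most
$$C\min\Big\{1,\ n^{-1}\sum_w(w^\top\mathbf x)^2\Big\}.$$
The sum is over at most four bounded vectors independent of $\mathbf x$. For a shared column, this uses the bound $b_j\tilde b_j|\mathbf y_j^\top G_j\tilde G_j\mathbf y_j|\le C$, which follows from Cauchy–Schwarz. By (F1), the change has mean square $o(1/n)$. The Efron–Stein inequality shows that both variances vanish.

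Similarly, $\operatorname{tr}G_j-\operatorname{tr}G=b_j\mathbf y_j^\top G_j^2\mathbf y_j$ is bounded and converges in probability to a constant. Efron–Stein, with this constant subtracted, gives $\operatorname{Var}(\operatorname{tr}G)=o(n)$.

For the means, use
$$I+z_nG=\sum_jb_j\mathbf y_j\mathbf y_j^\top G_j.\tag{A.3}$$
By (F1), bounded factors such as $b_j$ may be replaced by their limits. This gives $u^\top v=(b-z)Eu^\top Gv+o(1)$, which proves the first limit.

Next multiply (A.3) by $\tilde G$, and apply (A.1) to $\tilde G$ for each shared column. With $h=Eu^\top G\tilde Gv$ and $\bar h=p^{-1}E\operatorname{tr}G\tilde G$, (F1) and (F2) give
$$\tilde s\,u^\top v+zh=bh-tcb\tilde b\,\bar h\,\tilde s\,u^\top v+o(1).$$
Thus $h=s\tilde s(1+tcb\tilde b\bar h)u^\top v+o(1)$. Averaging over coordinate vectors $u=v$ determines $\bar h$, because $c\theta\tilde\theta<1$. The second limit follows. ∎

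### A.2. The effect of large entries

Under two moments, entries larger than $\sqrt n$ can be numerous, and we cannot simply truncate them. We instead bound the effect of a column by deleting the rows in which it is large, and conversely.

**Lemma 3.** *Let $u$ be a deterministic unit vector, and put $\omega=\|u\|_4^4\ge1/n$. Let $D_j=u^\top(G_j-G)u$ and $\mathcal B_j=\{\max_i|y_{ij}|>1\}$. Then*
$$E\|G_ju\|_4^4\le C\omega,\qquad E(D_j^2;\mathcal B_j)\le C\kappa_n\omega/n.$$

*Proof.* Put $F(I,J)=u^\top G^{I,J}u$. On $\mathcal G$, for $|J|\le\sqrt n$,
$$F(I,J)=\max\Big\{2u^\top v-\sum_{j\notin J}(\mathbf y_j^\top v)^2+z_n\|v\|^2:\ v_i=0\text{ for }i\in I\Big\}.$$
Hence $F$ decreases in $I$ and increases in $J$. Write $w^{I,J}=G^{I,J}u$ and $I+i=I\cup\{i\}$. Formula (A.1) and the Schur complement formula give
$$(\mathbf y_j^\top w^{I,J})^2\le F(I,J+j)-F(I,J)\le(\mathbf y_j^\top w^{I,J+j})^2,\tag{A.4}$$
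$$\delta(w_i^{I,J})^2\le F(I,J)-F(I+i,J)\le\delta^{-1}\Big(u_i-\sum_{j\notin J}y_{ij}\,\mathbf y_j^\top w^{I+i,J}\Big)^2.\tag{A.5}$$
Define
$$A(I,J)=\sum_{i\notin I}E\{F(I,J)-F(I+i,J)\}^2+\sum_{j\notin J}E\{F(I,J+j)-F(I,J)\}^2,$$
and let $A_*=\max_{I,J}2^{-\ell}A(I,J)$, where $\ell=|I|+|J|$. We show that $A_*\le C\omega$.

Since $A(I,J)\le Cn$, pairs with $\ell\ge\sqrt n/2$ contribute at most $C\omega$ to the maximum. Assume from now on that $\ell<\sqrt n/2$.

Conditioned on $|y|\le1$, the variable $y$ has mean $O(1/n)$, second moment $O(1/n)$ and fourth moment $O(\kappa_n/n)$. For a vector $\zeta$ of at most $n$ independent such variables and $\|v\|\le C$,
$$E(v^\top\zeta)^4\le C(n^{-2}+n^{-1}\kappa_n\|v\|_4^4).\tag{A.6}$$

*Column terms.* Fix $j\notin J$, and let $H=\{i\notin I:|y_{ij}|>1\}$. Since $P(|y|>1)\le\kappa_n/n$,
$$E(|H|^22^{|H|})\le E8^{|H|}-1\le C\kappa_n.\tag{A.7}$$
In particular, the event $|H|>\sqrt n/4$ is negligible. By monotonicity,
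$$\begin{aligned}0\le F(I,J+j)-F(I,J)\le{}&\{F(I,J+j)-F(I\cup H,J+j)\}\\&+\{F(I\cup H,J+j)-F(I\cup H,J)\}.\end{aligned}$$

The set $H$ is independent of the family $F(\cdot,J+j)$. Given $|H|=h$, reveal its elements in uniformly random order. The first bracket is then a sum of $h$ single-row increments, and each deleted row is uniform among at least $p/2$ remaining rows. By Cauchy–Schwarz, its conditional mean square is at most $Ch^2n^{-1}2^{\ell+h}A_*$.

By (A.4), the second bracket is at most $(\mathbf y_j^\top w)^2$, where $w=w^{I\cup H,J+j}$ vanishes on $I\cup H$. Given $H$, the relevant entries of $\mathbf y_j$ have the conditioned law and are independent of $w$. The lower bound in (A.5) controls the conditional mean of $\|w\|_4^4$ by $CA(I\cup H,J+j)$. By (A.6), the conditional mean square of this bracket is at most
$$C(n^{-2}+n^{-1}\kappa_n2^{\ell+|H|}A_*).$$
By (A.7), the column terms sum to at most $C/n+C\kappa_n2^\ell A_*$.

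*Row terms.* Fix $i\notin I$, and now let $H=\{j\notin J:|y_{ij}|>1\}$, which also satisfies (A.7). Then
$$\begin{aligned}0\le F(I,J)-F(I+i,J)\le{}&\{F(I+i,J\cup H)-F(I+i,J)\}\\&+\{F(I,J\cup H)-F(I+i,J\cup H)\}.\end{aligned}$$
The first bracket is a sum of single-column increments of a matrix independent of $H$, and is bounded as before.

By (A.5), the second bracket is at most $Cu_i^2+C(\sum_{j\notin J\cup H}y_{ij}v_j)^2$, where $v_j=\mathbf y_j^\top w^{I+i,J\cup H}$. Given $H$, the vector $v$ is bounded and independent of row $i$. The lower bound in (A.4) controls the conditional mean of $\|v\|_4^4$ by $A(I+i,J\cup H)$. By (A.6) and (A.7), the row terms sum to at most $C\omega+C\kappa_n2^\ell A_*$.

Therefore $A_*\le C\omega+C\kappa_nA_*$. Since $\kappa_n\to0$, we get $A_*\le C\omega$. The first assertion follows from (A.5). For the second, use the column estimates with $I=J=\emptyset$ on the event $H\ne\emptyset$, together with (A.7). ∎

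### A.3. Fluctuations of quadratic forms

The martingale scheme follows Bai, Miao and Pan (2007). Lemma 3 takes the place of their fourth moment assumption.

**Lemma 4.** *Take finitely many deterministic orthonormal vectors $u$ with $n\kappa_n\|u\|_4^4\to0$, each with its own sequence $z_n\to\phi(\alpha)\in(0,z_*)$. The variables $\sqrt n(u^\top Gu-Eu^\top Gu)$ converge jointly to independent centered normals with variances $2\theta^4/\{b^2\phi'(\alpha)\}$.*

*Proof.* Put $w_j=G_ju$. Let $\hat{\mathbf x}_j$ have the entries $x_{ij}1(|x_{ij}|\le\sqrt n)$, centered, and set $Z_j=(w_j^\top\hat{\mathbf x}_j)^2$. The subtracted mean is $o(n^{-1/2})$, so centering changes the inner product by $o(1)$.

Split $\hat{\mathbf x}_j$ into centered parts below and above a fixed level $L$. The inner product of $w_j$ with the lower part has a bounded eighth moment. For the upper part, the fourth moment is at most
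$$C\{E(x^2;|x|>L)\}^2+Cn\kappa_nE\|w_j\|_4^4.$$
The last term vanishes by Lemma 3. Hence $Z_j^2$ is uniformly integrable.

On $\mathcal G\setminus\mathcal B_j$ we have $nD_j=b_j(w_j^\top\mathbf x_j)^2$. Also $b_j\to b$, $P(\mathcal B_j)\le\kappa_n$, and $n^2E(D_j^2;\mathcal B_j)\to0$ by Lemma 3. It follows that $E(nD_j-bZ_j)^2\to0$.

Let $E_j$ denote conditioning on the first $j$ columns, and put $N_j=(E_j-E_{j-1})Z_j$. Orthogonality of martingale differences gives
$$\sqrt n(u^\top Gu-Eu^\top Gu)=-\frac b{\sqrt n}\sum_jN_j+o_P(1).$$
Conditioning preserves uniform integrability of squares, so the Lindeberg condition holds.

Put $P_j=E_{j-1}w_jw_j^\top$, and use tildes for a second vector and its spectral parameter. Let $\hat v\to1$ and $\hat k=O(n\kappa_n)$ be the variance and fourth cumulant of an entry of $\hat{\mathbf x}_j$. Then
$$E_{j-1}N_j\tilde N_j=2\hat v^2\operatorname{tr}P_j\tilde P_j+\hat k\sum_i(P_j)_{ii}(\tilde P_j)_{ii}.$$
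The last term vanishes in $L^1$ by Jensen's inequality and Lemma 3.

Moreover, $\operatorname{tr}P_j\tilde P_j=E_{j-1}(u^\top G_j\tilde G_j\tilde u)^2$, where the two resolvents share exactly the first $j-1$ columns. By Lemma 2,
$$\frac1n\sum_jE_{j-1}N_j\tilde N_j\to2(u^\top\tilde u)^2\int_0^1\frac{s^2\tilde s^2\,dt}{(1-tc\theta\tilde\theta)^2}=\frac{2(u^\top\tilde u)^2s^2\tilde s^2}{1-c\theta\tilde\theta}$$
in probability. The martingale central limit theorem and (A.2) complete the proof. ∎

### A.4. The two biases

By exchangeability of the rows, $EG$ is determined by
$$g_n(z)=EG_{11}(z),\qquad d_n(z)=(p-1)EG_{12}(z).$$
The function $zg_n(z)$ is continuous and increasing, and converges to $zs(z)$. For $\alpha=\alpha_k$ and large $n$, we may therefore define $z_n=z_{n,k}$ by
$$z_ng_n(z_n)=\alpha/(1-\alpha).\tag{A.8}$$
By (A.2), $z_n\to\phi(\alpha)$.

**Lemma 5.** *These numbers satisfy (2.2).*

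*Proof.* Put $Q=\mathbf y_1^\top G_1\mathbf y_1=Q_d+Q_o$, split into diagonal and off-diagonal parts, and let $q=n^{-1}\operatorname{tr}G_1$. The trace of (A.3) gives $E(1+Q)^{-1}=1-c_n-c_nz_ng_n+O(1/n)$. Also $EQ=Eq=c_ng_n+O(1/n)$. With (A.8), these yield
$$E\frac{EQ-Q}{1+Q}=c_n\theta\Big\{\frac{\phi_n(\alpha)}{z_n}-1\Big\}+O(1/n).\tag{A.9}$$

We make three replacements on the left, each at cost $o(n^{-1/2})$.

First, replace $EQ$ by $q$, using $\operatorname{Var}q=o(1/n)$.

Second, remove $Q_o$ from the numerator. This is allowed because $EQ_o=0$, $\|Q_o\|_{L^2}=O(n^{-1/2})$ and $(1+Q)^{-1}\to b$ in $L^2$.

Third, remove $Q_o$ from the denominator. The error is at most $E\{|Q_o|\,|Q_d-q|/(1+Q_d)\}$, and the ratio is bounded and tends to zero in probability.

Let $\theta_i=(G_1)_{ii}/\{1+Q_d-(G_1)_{ii}y_{i1}^2\}$. It is bounded, is independent of $y_{i1}$, and tends to $sb=\theta$ in probability. What remains is
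$$E\frac{q-Q_d}{1+Q_d}=\sum_iE\Big[(y_{i1}^2-n^{-1})\Big(\theta_i-\frac{\theta_i}{1+\theta_iy_{i1}^2}\Big)\Big]=pE\frac{\theta_1^2y_{11}^4}{1+\theta_1y_{11}^2}+O(1/n).$$
The ratio of the last integrand to its value at $\theta_1=\theta$ lies between $\theta_1/\theta$ and $(\theta_1/\theta)^2$. By independence, the main term is $c_n\theta\Delta_n(\alpha)\{1+o(1)\}$. Comparison with (A.9) proves the lemma. ∎

For the second bias, let $y'$ be an independent copy of $y$, and put $\psi(v)=nE(ye^{-vy^2})$. Since $Ey=0$,
$$|\psi(v)|\le(1+v)\gamma_n,\qquad|\psi'(v)|\le(1+v^{-1})\gamma_n.$$
Define
$$\chi(A,B)=n^2E\frac{yy'}{A+y^2+By'^2}=\int_0^\infty e^{-vA}\psi(v)\psi(vB)\,dv.\tag{A.10}$$
Then $\Gamma_n(\alpha)=\chi(1-\alpha,1)\in[0,C\gamma_n^2]$. The bounds on $\psi$ show that $\chi/\gamma_n^2$ is uniformly bounded on $\{A\ge\delta,\ 0\le B\le A/\delta\}$ and uniformly Lipschitz near $(1-\alpha,1)$.

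**Lemma 6.** *We have $d_n(z_n)=-cs\,\Gamma_n(\alpha)+o(\gamma_n^2+n^{-1/2})$. If $x$ is symmetric, then $d_n=0$.*

*Proof.* The symmetric case follows by changing the sign of the first row. In general, write
$$Y=\begin{pmatrix}y&\rho^\top\\ \xi&Y^\circ\end{pmatrix},$$
and let $G^\circ$ be the resolvent of $Y^\circ$. With $\mathbf 1$ the vector of ones, put
$$Q=\xi^\top G^\circ\xi=Q_d+Q_o,\qquad V=\xi^\top G^\circ\mathbf 1,\qquad t=\xi^\top G^\circ Y^\circ\rho.$$
Let $h=1/(G_1)_{11}$ if $G_1\ne0$, and $h=\delta$ otherwise. Then $h\ge\delta$ is independent of $(y,\xi)$, and $h\to1/s$ in probability.

On $\mathcal G$, minimizing $v^\top(YY^\top-z_n)v$ subject to $v_1=1$ gives
$$G_{11}^{-1}=h+\frac{(y-t)^2}{1+Q}.$$
The Schur complement formula gives
$$\sum_{i\ne1}G_{1i}=-G_{11}\sum_jy_{1j}\,\mathbf y_j^\top G^{\{1\},\emptyset}\mathbf 1.$$
For $j=1$, the last factor equals $V/(1+Q)$. By exchangeability of the columns,
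$$d_n=-E\big[V\,\Phi\{h(1+Q),t\}\big]+o(1/n),\qquad\Phi(A,t)=nE_y\frac y{A+(y-t)^2}.$$

We first remove $t$. Put $k_A(v)=(A+v^2)^{-1}$. Since $Ey=0$,
$$\partial_t\Phi(A,t)=-E_x\Big\{x^2\int_0^1k_A''(vy-t)\,dv\Big\}.$$
This is bounded for $A\ge\delta$. By dominated convergence, it tends to a constant as $n\to\infty$, $t\to0$ and $A\to1-\alpha$.

In our case $Et^2\le C/n$, and $A=h(1+Q)\to1-\alpha$ in probability. Hence $\Phi(A,t)-\Phi(A,0)=t\Theta$, where $\Theta$ is bounded and tends in probability to a constant $\Theta_0$. We have $E(Vt)=0$ because $E\rho=0$, and $V^2$ is uniformly integrable by (F1). Thus
$$|E(Vt\Theta)|\le\|t\|_{L^2}\|V(\Theta-\Theta_0)\|_{L^2}=o(n^{-1/2}).$$

Next, $Ey=0$ implies that $\Phi\{h(1+Q),0\}$ is $C\gamma_n$-Lipschitz in $Q\ge0$. Indeed, $h|(A+y^2)^{-2}-A^{-2}|\le C(y^2\wedge1)$ for $A\ge h\ge\delta$. Replacing $Q$ by $Q_d$ therefore costs at most $C\gamma_nE|VQ_o|=o(n^{-1/2})$.

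Now expand $V=\sum_i(G^\circ\mathbf 1)_i\xi_i$, and integrate over $\xi_i$ in the $i$th term. This gives
$$d_n=-\frac1n\sum_iE\{(G^\circ\mathbf 1)_i\,\chi(A_i,B_i)\}+o(n^{-1/2}),$$
where $A_i=h(1+Q_d-G^\circ_{ii}\xi_i^2)\ge\delta$ and $B_i=hG^\circ_{ii}\le A_i/\delta$.

These pairs are identically distributed and tend to $(1-\alpha,1)$ in probability. Hence $\chi(A_i,B_i)-\Gamma_n(\alpha)=o(\gamma_n^2)$ in $L^2$. Finally, $\|G^\circ\mathbf 1\|^2\le Cn$, and $n^{-1}E\mathbf 1^\top G^\circ\mathbf 1\to cs$ by Lemma 2. Cauchy–Schwarz completes the proof. ∎

### A.5. Proofs of Theorems 1 and 3

Work on $\mathcal G$, and put
$$\Lambda=D^{-1}-I,\qquad B(z)=zU^\top G(z)U,\qquad f(z)=\frac zp\operatorname{tr}G(z),\qquad\Xi(z)=B(z)-f(z)I.$$
The matrix $\Lambda$ is bounded. Its largest distinct eigenvalues are $\Lambda_k=1/\alpha_k-1$, $k\le K$. They are uniformly separated from one another and from its other eigenvalues.

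The matrix $S-z$ is congruent to $YY^\top-z-zU\Lambda U^\top$. For $0<z\le z_*$, the number of $l_j<z$ therefore equals the number of eigenvalues of
$$N(z)=B(z)^{1/2}\Lambda B(z)^{1/2}$$
that exceed $1$. By Lemma 2, $N(z)-zs(z)\Lambda\to0$ in probability. Since $zs(z)$ is strictly increasing, (A.2) gives $l_{k,i}\to\phi(\alpha_k)$. For fixed $z$ slightly above $\phi(\alpha_1)$, the count equals $m_1$ with probability tending to one. By continuity, the $j$th largest eigenvalue of $N(l_j)$ equals $1$ whenever $l_j<z_*$. This paragraph does not use (b).

Fix $k$, and write $\alpha=\alpha_k$, $z_n=z_{n,k}$ and $l=l_{k,i}$. We have
$$N=f\Lambda+\tfrac12(\Xi\Lambda+\Lambda\Xi)+O(\|\Xi\|^2).$$
First-order perturbation of the isolated $k$th block gives
$$f(l)-\frac\alpha{1-\alpha}=\lambda_i\{-\Xi_{kk}(l)\}+O_P(\|\Xi(l)\|^2).\tag{A.11}$$

Define
$$W_{n,k}=-\frac{b\sqrt{n\phi'(\alpha)}}{\theta^2}\,U_k^\top\{G(z_n)-EG(z_n)\}U_k.$$
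For fixed symmetric matrices $C_k$, diagonalize each $C_k$ and apply Lemma 4 to the corresponding combinations of the columns of $U_k$. This shows
$$\sum_k\operatorname{tr}C_kW_{n,k}\Rightarrow N\Big(0,2\sum_k\operatorname{tr}C_k^2\Big),$$
which is the asserted joint GOE limit. Lemma 4 and polarization also give $U^\top(G-EG)U=O_P(n^{-1/2})$.

By exchangeability,
$$U^\top(EG)U=g_nI+d_nU^\top ee^\top U+O(1/n).$$
By Lemma 2 and (A.8), $f(z_n)=\alpha/(1-\alpha)+o_P(n^{-1/2})$. Together with Lemma 6 and (A.2), these imply
$$\|\Xi(z_n)\|=O_P(\varepsilon_n),\qquad-\Xi_{kk}(z_n)=\theta^2R_{n,k}+o_P(\varepsilon_n).$$

The second derivatives of $f$ and $\Xi$ are bounded. By Lemma 2 with all columns shared, $\Xi'(z_n)\to0$ in probability. By (A.2), $f'(z_n)\to(zs)'=\theta^2/\phi'(\alpha)$. Therefore
$$f(l)-f(z_n)=\Big\{\frac{\theta^2}{\phi'(\alpha)}+o_P(1)\Big\}(l-z_n),\qquad\Xi(l)=\Xi(z_n)+o_P(|l-z_n|).$$
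Substitution in (A.11) first gives $l-z_n=O_P(\varepsilon_n)$, and then
$$f(l)=\frac\alpha{1-\alpha}+\theta^2\lambda_i(R_{n,k})+o_P(\varepsilon_n).\tag{A.12}$$
The last two displays prove (2.3), and Lemma 5 gives (2.2).

For Theorem 3, the congruence above shows that the eigenvalue counting functions of $S$ and $YY^\top$ differ by at most $M$. In particular, $l_{M_0+1}\ge z_*+\delta$. The function $v\mapsto l/(v-l)$ is bounded and monotone on $[z_*+\delta,\infty)$, so
$$\frac{\hat\alpha(l)}{1-\hat\alpha(l)}=\frac1{p-M_0}\sum_{j>M_0}\frac l{l_j-l}=f(l)+O_P(M_0/n).$$
The derivative of $\alpha/(1-\alpha)$ is $\theta^2$, so (A.12) proves Theorem 3. ∎

### A.6. Proofs of Theorems 2 and 4 and Proposition 1

*Proof of Theorem 2.* Write $\bar F(\tau)=P(|x|>\tau)$. Then
$$\Delta_n(\alpha)\asymp E\{x^2(y^2\wedge1)\}=\frac4n\int_0^{\sqrt n}\tau^3\bar F\,d\tau+2\int_{\sqrt n}^\infty\tau\bar F\,d\tau\ge n\bar F(\sqrt n).$$
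Thus $\sqrt n\Delta_n$ tends to zero, or is bounded, exactly when $\tau^3\bar F(\tau)$ has the same property.

Splitting at $|x|=L$ and applying Cauchy–Schwarz gives
$$\gamma_n^2\le2L^2/n+C\Delta_nE(x^2;|x|>L).$$
Hence $\gamma_n^2=o(\Delta_n+n^{-1/2})$, and Theorem 1 becomes
$$\sqrt n\{l_{k,i}-\phi_n(\alpha_k)\}=\alpha_k\sqrt{\phi'(\alpha_k)}\,\lambda_i(W_{n,k})-\phi(\alpha_k)\sqrt n\Delta_n\{1+o_P(1)\}+o_P(1).$$
If $\sqrt n\Delta_n\to0$, this gives (2.4) jointly in $k$. A positive finite subsequential limit of $\sqrt n\Delta_n$ translates the limit law. Tightness fails exactly when $\sqrt n\Delta_n$ is unbounded. ∎

*Proof of Theorem 4.* We have
$$\gamma_n=\frac3{\sqrt n}\int_0^{\sqrt n}\tau^2\bar F\,d\tau+\sqrt n\int_{\sqrt n}^\infty\bar F\,d\tau\ge n\bar F(\sqrt n).$$
Thus $\sqrt n\gamma_n^2\to0$ if and only if $\tau^{5/2}\bar F(\tau)\to0$. In cases 2 and 3 of (c), it follows that $\gamma_n^2\|U^\top e\|^2=o(n^{-1/2})$. In case 1, $\Gamma_n=0$ and $\varepsilon_n=n^{-1/2}$. Theorem 3 now gives (i), and with it the sufficiency in (ii).

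If $x$ is bounded below, then for $1\le v\le2$,
$$-\psi(v)=nE\{y(1-e^{-vy^2})\}\ge\gamma_n/2-Cn^{-1/2}.$$
By (A.10), $\Gamma_n\ge C^{-1}\gamma_n^2-C/n$. If the tail condition fails, take a subsequence along which $\sqrt n\,\Gamma_n\|a_k\|^2$ has a limit in $(0,\infty]$. Summing Theorem 3 over $i$ shows that $\sqrt n\sum_i(\hat\alpha_{k,i}-\alpha_k)$ either diverges or has a normal limit with positive mean. Both contradict (3.1). ∎

*Proof of Proposition 1.* By the eigenvalue count in Section A.5, $l_1\to\phi(\alpha_1)$, and $l_1G_{11}(l_1)=\alpha_1/(1-\alpha_1)$ with probability tending to one. Tightness then forces $z_n\to\phi(\alpha_1)$. It also places $1/G_{11}(z_n)$ within $O_P(n^{-1/2})$ of a deterministic number.

Let $\mathbf r$ be the first row of $Y$. Let $Y'$ and $G'$ be the matrix and resolvent without that row. Then
$$G_{11}^{-1}=\mathbf r^\top B\mathbf r-z_n,\qquad B=I-Y'^\top G'Y'.$$
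The matrix $B$ is bounded and independent of $\mathbf r$, and $B_{jj}\to b>0$ in probability by (A.1). By (F2), the off-diagonal part of the quadratic form is $O_P(n^{-1/2})$. Subtracting the same expression for an independent copy of the row shows that $n^{-1/2}\sum_jB_{jj}\zeta_j$ is tight, where $\zeta_j=x_{1j}^2-x_{1j}'^2$.

With probability tending to one, at least half of the $B_{jj}$ exceed $b/2$. Multiplying independent symmetric summands by constants in $[0,1]$ at most doubles the tail probabilities of their sum (Ledoux and Talagrand, 1991, Theorem 4.4). Applying this conditionally on $B$ shows that $n^{-1/2}\sum_{j\le n/2}\zeta_j$ is tight. The converse central limit theorem gives $E\zeta_1^2<\infty$, and hence $Ex^4<\infty$. ∎

## References

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35**.

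Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bai, Z. D. and Yao, J. (2008). Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. H. Poincaré Probab. Statist.* **44**.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* **97**.

Bao, Z., Lee, J. and Xu, X. (2023). Phase transition for the smallest eigenvalue of covariance matrices. arXiv:2308.09581.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227**.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170**.

Diaconu, S. (2022). Finite rank perturbations of heavy-tailed Wigner matrices. arXiv:2208.02756.

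Jiang, D. (2022). A universal test on spikes in a high-dimensional generalized spiked model and its applications. arXiv:2203.06924.

Jiang, D. and Bai, Z. D. (2021). Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. *Bernoulli* **27**.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29**.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. Preprint.

Nadakuditi, R. R. (2014). OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inform. Theory* **60**.

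Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**.

Silverstein, J. W. (1989). On the weak limit of the largest eigenvalue of a large dimensional sample covariance matrix. *J. Multivariate Anal.* **30**.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**.

Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d. entries. *Adv. Math.* **284**.

Zhang, Z., Zheng, S., Pan, G. and Zhong, P.-S. (2022). Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. *Ann. Statist.* **50**.
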